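# A Short Convergence Proof for Stochastic Gradient Descent on Bézier Simplex Models of Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto set of a strongly convex multi-objective problem can be approximated by a Bézier simplex. Hikima et al. (2025) train such a simplex by preconditioned stochastic gradient descent (SGD), and bound both the loss and the distance to the optimal control points. We derive both bounds, with the same constants, from one inequality that holds for every minibatch. The proof needs no auxiliary lemma or cited result. We also show that the averaging weights printed in their loss bound make it false, and we prove the bound for both natural corrections. Our proof is much shorter than the original. Its mechanism is the classical one for SGD, however, and the simplification over the shortest general analyses is modest.

## 1 INTRODUCTION

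Let $f_1,\dots,f_M\colon\mathbb R^L\to\mathbb R$ be strongly convex. We are concerned with the problem

$$\underset{\boldsymbol x\in\mathbb R^L}{\text{minimize}}\quad \boldsymbol f(\boldsymbol x):=(f_1(\boldsymbol x),\dots,f_M(\boldsymbol x))^\top .$$

Its *Pareto set* consists of the points at which no objective can be decreased without increasing another.

Kobayashi et al. (2019) and Tanaka et al. (2020) fitted Bézier simplices to previously computed solutions, and Sannai et al. (2022) updated the simplex during the optimization. Hikima et al. (2025) gave convergence guarantees for a preconditioned SGD method of this kind. Their main result, Theorem 4.5, bounds the loss at an averaged iterate. Its companion, Theorem 4.7, bounds the error in the control points. Their proof establishes eight auxiliary statements, derives a one-step estimate separately for each theorem at batch size one, and reaches minibatches through a further lemma.

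The simplest earlier arguments we know for bounds of this type are those of Gower et al. (2019) and Stich (2019) for ordinary SGD. They combine a strong convexity inequality for the full loss with a second-moment bound for the stochastic gradient. To use them here, one first proves that the loss is strongly convex in the control points and then changes variables to remove the preconditioner.

We work instead on the individual minibatch and average at the end. This note contributes the following.

(i) We prove both theorems for all batch sizes from a single inequality, Eq. (5). The only property of the full loss that we verify in the proof is its convexity. We use no strong convexity lemma for the loss, no change of variables, and no rescaled distances in the telescoping sum. One of the two stepsize restrictions in the original loss bound disappears.

(ii) We settle the choice of averaging weights. The printed weights sum to $1/2$, and the bound fails for them. We prove it for the weights used in the original proof, and also for the printed weights after normalization, which that proof does not treat.

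(iii) We show that the same proof allows sharper constants. In an example, they remove a factor $\operatorname{cond}(\boldsymbol\Sigma)^2$ from the rate, where $\boldsymbol\Sigma$ is the preconditioning matrix.

The individual devices are known. Splitting a stochastic gradient at the optimum appears in Bach and Moulines (2011) and Needell et al. (2016). Applying strong convexity to each sampled loss is standard in online optimization (Hazan et al., 2007). Our recursion (7) is that of Gower et al. (2019) and Stich (2019) in a different norm. Constants measured in the metric of the preconditioner are used, for example, by Scott et al. (2025).

**Notation** Let $[n]:=\{1,\dots,n\}$. Matrices carry the trace inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_{\mathsf F}$, and $\succeq$ is the semidefinite order. For positive definite $\boldsymbol\Sigma$, put

$$\|\boldsymbol A\|_{\boldsymbol\Sigma}^2:=\langle \boldsymbol A,\boldsymbol\Sigma \boldsymbol A\rangle,\qquad \|\boldsymbol A\|_*^2:=\langle \boldsymbol A,\boldsymbol\Sigma^{-1}\boldsymbol A\rangle,\qquad \operatorname{cond}(\boldsymbol\Sigma):=\frac{\lambda_{\max}(\boldsymbol\Sigma)}{\lambda_{\min}(\boldsymbol\Sigma)}.$$

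## 2 PRELIMINARIES

### 2.1 Bézier Simplex

Let $\Delta^{M-1}$ be the set of probability vectors in $\mathbb R^M$, and fix a degree $D\ge1$. For $\boldsymbol t\in\Delta^{M-1}$, let $\boldsymbol z(\boldsymbol t)\in\mathbb R^N$ list the Bernstein polynomials

$$\frac{D!}{d_1!\cdots d_M!}\,t_1^{d_1}\cdots t_M^{d_M},\qquad d_1+\dots+d_M=D .$$

These functions are nonnegative, linearly independent, and sum to one. A matrix $\boldsymbol P\in\mathbb R^{N\times L}$ of control points defines the Bézier simplex $\boldsymbol t\mapsto \boldsymbol P^\top\boldsymbol z(\boldsymbol t)$.

### 2.2 Strong Convexity

A differentiable function $\varphi$ is *$\mu$-strongly convex* if, for all $\boldsymbol x$ and $\boldsymbol y$,

$$2\langle\nabla\varphi(\boldsymbol x),\boldsymbol x-\boldsymbol y\rangle\ \ge\ 2\big(\varphi(\boldsymbol x)-\varphi(\boldsymbol y)\big)+\mu\|\boldsymbol x-\boldsymbol y\|_2^2. \tag{1}$$

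This inequality is preserved under convex combinations of functions.

## 3 FRAMEWORK

We recall the method of Hikima et al. (2025). Fix sample points $\boldsymbol t_1,\dots,\boldsymbol t_n\in\Delta^{M-1}$, and write $\boldsymbol z_i:=\boldsymbol z(\boldsymbol t_i)$ and $\varphi_i:=\boldsymbol t_i^\top\boldsymbol f$. The minibatch loss and the empirical loss are

$$\mathscr L_B(\boldsymbol P):=\frac1{|B|}\sum_{i\in B}\varphi_i(\boldsymbol P^\top\boldsymbol z_i),\qquad \mathscr L:=\mathscr L_{[n]} .$$

Let $\boldsymbol\Sigma:=\mathbb E_{\boldsymbol t}[\boldsymbol z(\boldsymbol t)\boldsymbol z(\boldsymbol t)^\top]$, with $\boldsymbol t$ uniform on $\Delta^{M-1}$. This is the Gram matrix of linearly independent functions, so it is positive definite. Given $\boldsymbol P^{(0)}=\boldsymbol P_0$ and deterministic stepsizes $\alpha_k>0$, the method iterates

$$\boldsymbol P^{(k+1)}=\boldsymbol P^{(k)}-\alpha_k\boldsymbol\Sigma^{-1}\nabla\mathscr L_{B_k}(\boldsymbol P^{(k)}), \tag{2}$$

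where the $B_k$ are independent, uniformly random $m$-element subsets of $[n]$. From now on, expectations are over the minibatches only, so they are finite sums.

## 4 CONVERGENCE ANALYSIS

The two theorems below carry the same numbers as in Hikima et al. (2025). Their proofs follow the references.

**Assumption 4.1.** Each $f_j$ is differentiable and $\mu$-strongly convex, with $\mu>0$.

**Assumption 4.2.** The rows of $\boldsymbol Z:=(\boldsymbol z_1,\dots,\boldsymbol z_n)$ are linearly independent.

Put $\overline\mu:=\mu\lambda_{\min}(\boldsymbol Z\boldsymbol Z^\top)/n>0$. Let $\boldsymbol P^*$ minimize $\mathscr L$, and define the excess loss and the gradient noise by

$$\delta(\boldsymbol P):=\mathscr L(\boldsymbol P)-\mathscr L(\boldsymbol P^*)\ge0,\qquad \sigma_{\mathscr L}:=\mathbb E\|\nabla\mathscr L_B(\boldsymbol P^*)\|_{\mathsf F}^2 .$$

**Assumption 4.3** (Expected smoothness)**.** There is $\tilde\rho>0$ such that, for all $\boldsymbol P$,

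$$\mathbb E\|\nabla\mathscr L_B(\boldsymbol P)-\nabla\mathscr L_B(\boldsymbol P^*)\|_{\mathsf F}^2\le2\tilde\rho\,\delta(\boldsymbol P).$$

**Remark 4.4.** A minimizer exists: for some $C$ we have $f_j(\boldsymbol x)\ge\frac\mu4\|\boldsymbol x\|_2^2-C$ for all $j$ and $\boldsymbol x$, and hence $\mathscr L(\boldsymbol P)\ge\frac{\overline\mu}4\|\boldsymbol P\|_{\mathsf F}^2-C$. All three assumptions are among the original hypotheses. The original theorems also assume that each $f_j$ is $\rho$-smooth. We do not need this, although it allows the choice $\tilde\rho=\rho$ (Section B).

We abbreviate

$$a:=\overline\mu\,\lambda_{\min}(\boldsymbol\Sigma^{-1}),\qquad \beta:=\tilde\rho\,\lambda_{\max}(\boldsymbol\Sigma^{-1}),\qquad \nu:=\sigma_{\mathscr L}\,\lambda_{\max}(\boldsymbol\Sigma^{-1}). \tag{3}$$

**Theorem 4.5.** *Under Assumptions 4.1–4.3, let $K\ge1$ and $\alpha_k\le1/(4\beta)$ for all $k<K$. Put $S:=\sum_{k<K}\alpha_k$, $q_k:=\alpha_k/S$, and $\widetilde{\boldsymbol P}^{(K)}:=\sum_{k<K}q_k\boldsymbol P^{(k)}$. Then*

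$$\mathbb E\big[\mathscr L(\widetilde{\boldsymbol P}^{(K)})-\mathscr L(\boldsymbol P^*)\big]\le\frac{1-a\alpha_0}{S}\,\|\boldsymbol P_0-\boldsymbol P^*\|_{\boldsymbol\Sigma}^2+\frac{2\nu}{S}\sum_{k<K}\alpha_k^2 .$$

These are the weights used in the original proof. The original statement instead prints

$$\frac{\alpha_k(1-2\tilde\rho\alpha_k)}{2\sum_{j<K}\alpha_j(1-2\tilde\rho\alpha_j)},$$

for which the bound is false (Section 5.1). It is true once the factor 2 in front of the sum is deleted. Normalized weights of this shape also appear in Khaled et al. (2020).

**Corollary 4.6.** *Theorem 4.5 also holds for $q_k:=\alpha_k(1-2\tilde\rho\alpha_k)\big/\sum_{j<K}\alpha_j(1-2\tilde\rho\alpha_j)$.*

The second theorem concerns the control points.

**Theorem 4.7.** *Under Assumptions 4.1–4.3, let $\alpha_k=\alpha\le1/(2\beta)$ for all $k$. Then*

$$\mathbb E\|\boldsymbol P^{(k)}-\boldsymbol P^*\|_{\boldsymbol\Sigma}^2\le(1-a\alpha)^k\|\boldsymbol P_0-\boldsymbol P^*\|_{\boldsymbol\Sigma}^2+\frac{2\alpha\nu}{a}.$$

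The last term equals $2\alpha\operatorname{cond}(\boldsymbol\Sigma^{-1})\sigma_{\mathscr L}/\overline\mu$, as in the original. The proofs use the constants (3) only through three inequalities, which gives a stronger statement.

**Corollary 4.8.** *Theorems 4.5 and 4.7 hold with (3) replaced by any $a,\beta>0$ and $\nu\ge0$ such that, for all $\boldsymbol P$,*

$$\frac\mu n\boldsymbol Z\boldsymbol Z^\top\succeq a\boldsymbol\Sigma,\qquad \mathbb E\|\nabla\mathscr L_B(\boldsymbol P)-\nabla\mathscr L_B(\boldsymbol P^*)\|_*^2\le2\beta\,\delta(\boldsymbol P),\qquad \mathbb E\|\nabla\mathscr L_B(\boldsymbol P^*)\|_*^2\le\nu. \tag{4}$$

## 5 EXAMPLES

Take $L=1$, $f_1(x)=\dots=f_M(x)=\frac12(x-1)^2$, and sample points satisfying Assumption 4.2. The entries of each $\boldsymbol z_i$ sum to one, so

$$\mathscr L_B(\boldsymbol P)=\frac1{2|B|}\sum_{i\in B}\big((\boldsymbol P-\boldsymbol 1)^\top\boldsymbol z_i\big)^2 .$$

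Thus $\mu=\rho=1$, $\boldsymbol P^*=\boldsymbol 1$, and $\sigma_{\mathscr L}=0$. Since $\|\boldsymbol z_i\|_2\le1$, we have $\|\nabla\mathscr L_B\|_{\mathsf F}^2\le2\mathscr L_B$. Assumption 4.3 therefore holds with $\tilde\rho=1$ for every batch size.

### 5.1 The Printed Weights

Start at $\boldsymbol P_0=\boldsymbol P^*$. Every iterate equals $\boldsymbol P^*$, and the right-hand side in Theorem 4.5 is zero. The printed weights sum to $1/2$, so they produce the point $\boldsymbol P^*/2$. Its excess loss is $1/8$, which violates the bound.

### 5.2 The Sharper Constants

Let $m=n$ and $\boldsymbol\Sigma_n:=\boldsymbol Z\boldsymbol Z^\top/n$, so that $\delta(\boldsymbol P)=\frac12\|\boldsymbol P-\boldsymbol 1\|_{\boldsymbol\Sigma_n}^2$. If the $\boldsymbol t_i$ are independent and uniform, then $\boldsymbol\Sigma_n\to\boldsymbol\Sigma$ almost surely as $n\to\infty$.

Here $\overline\mu=\lambda_{\min}(\boldsymbol\Sigma_n)$, and the least admissible $\tilde\rho$ is $\lambda_{\max}(\boldsymbol\Sigma_n)$. With the constants (3), the best contraction factor in Theorem 4.7, namely $1-a/(2\beta)$, tends to

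$$1-\frac1{2\operatorname{cond}(\boldsymbol\Sigma)^2}.$$

On the other hand, (4) holds with $\nu=0$ and with $a$ and $\beta$ the smallest and largest eigenvalues of $\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma_n\boldsymbol\Sigma^{-1/2}$. Both tend to one. The factor given by Corollary 4.8 therefore tends to $1/2$ for every $D$ and $M$.

## 6 CONCLUDING REMARKS

Both convergence theorems of Hikima et al. (2025) follow from one inequality for a single minibatch. The derivation keeps their constants, drops a stepsize restriction, and covers both corrections of the averaging weights.

The simplification has a limit. Like Gower et al. (2019) and Stich (2019), we expand a squared distance and solve the resulting recursion. We save the steps needed to bring the Bézier problem into their setting, but we have not found a simpler mechanism for ordinary SGD itself.

# Supplementary Materials

## A PROOF OF THE MAIN THEOREM

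*Proof of Theorems 4.5 and 4.7 and Corollary 4.8.* The constants (3) satisfy (4), because $\frac\mu n\boldsymbol Z\boldsymbol Z^\top\succeq\overline\mu\boldsymbol I\succeq a\boldsymbol\Sigma$ and $\|\cdot\|_*^2\le\lambda_{\max}(\boldsymbol\Sigma^{-1})\|\cdot\|_{\mathsf F}^2$. We use nothing else about them.

Fix $\boldsymbol P$, a stepsize $\alpha>0$, and a minibatch $B$. Write $\boldsymbol X:=\boldsymbol P-\boldsymbol P^*$, $\boldsymbol G:=\nabla\mathscr L_B(\boldsymbol P)$, and $\boldsymbol H:=\nabla\mathscr L_B(\boldsymbol P^*)$. Then

$$\begin{aligned}
\|\boldsymbol X-\alpha\boldsymbol\Sigma^{-1}\boldsymbol G\|_{\boldsymbol\Sigma}^2
&=\|\boldsymbol X\|_{\boldsymbol\Sigma}^2-\frac{2\alpha}m\sum_{i\in B}\big\langle\nabla\varphi_i(\boldsymbol P^\top\boldsymbol z_i),\boldsymbol X^\top\boldsymbol z_i\big\rangle+\alpha^2\|\boldsymbol G\|_*^2\\
&\le\|\boldsymbol X\|_{\boldsymbol\Sigma}^2-\frac{\alpha\mu}m\sum_{i\in B}\|\boldsymbol X^\top\boldsymbol z_i\|_2^2-2\alpha\big(\mathscr L_B(\boldsymbol P)-\mathscr L_B(\boldsymbol P^*)\big)\\
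&\qquad+2\alpha^2\|\boldsymbol G-\boldsymbol H\|_*^2+2\alpha^2\|\boldsymbol H\|_*^2 .
\end{aligned}\tag{5}$$

The equality expands the square and uses the chain rule. The inequality uses (1) for each $\varphi_i$, together with $\|\boldsymbol U+\boldsymbol V\|_*^2\le2\|\boldsymbol U\|_*^2+2\|\boldsymbol V\|_*^2$.

Averaging over $B$ turns $\frac1m\sum_{i\in B}$ into $\frac1n\sum_{i\in[n]}$, and $\sum_{i\in[n]}\|\boldsymbol X^\top\boldsymbol z_i\|_2^2=\langle\boldsymbol X,\boldsymbol Z\boldsymbol Z^\top\boldsymbol X\rangle$. Hence (4) gives

$$\mathbb E\|\boldsymbol X-\alpha\boldsymbol\Sigma^{-1}\boldsymbol G\|_{\boldsymbol\Sigma}^2+2\alpha(1-2\beta\alpha)\,\delta(\boldsymbol P)\le(1-a\alpha)\|\boldsymbol X\|_{\boldsymbol\Sigma}^2+2\nu\alpha^2. \tag{6}$$

Put $r_k:=\mathbb E\|\boldsymbol P^{(k)}-\boldsymbol P^*\|_{\boldsymbol\Sigma}^2$ and $\delta_k:=\mathbb E\,\delta(\boldsymbol P^{(k)})\ge0$. Since $B_k$ is independent of $\boldsymbol P^{(k)}$, Eqs. (2) and (6) yield

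$$r_{k+1}+2\alpha_k(1-2\beta\alpha_k)\,\delta_k\le(1-a\alpha_k)\,r_k+2\nu\alpha_k^2. \tag{7}$$

*The loss.* Add (7) over $k<K$, bounding $1-a\alpha_k$ by $1$ for $k\ge1$ and discarding $r_K\ge0$:

$$\sum_{k<K}2\alpha_k(1-2\beta\alpha_k)\,\delta_k\le(1-a\alpha_0)\,r_0+2\nu\sum_{k<K}\alpha_k^2. \tag{8}$$

If every $\alpha_k\le1/(4\beta)$, the left-hand side is at least $S\sum_kq_k\delta_k$. The loss $\mathscr L$ is convex, being an average of convex functions composed with linear maps. Thus $\sum_kq_k\delta_k\ge\mathbb E\,\delta(\widetilde{\boldsymbol P}^{(K)})$, and dividing by $S$ proves Theorem 4.5.

*The control points.* Let $\alpha_k=\alpha\le1/(2\beta)$. The left-hand side of (6) is then nonnegative for arbitrarily large $\boldsymbol X$, which forces $1-a\alpha\ge0$. With $c:=2\alpha\nu/a$, Eq. (7) gives $r_{k+1}-c\le(1-a\alpha)(r_k-c)$. Hence $r_k-c\le(1-a\alpha)^k(r_0-c)\le(1-a\alpha)^kr_0$, which is Theorem 4.7. □

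## B OTHER WEIGHTS AND SMOOTH OBJECTIVES

Section A does not depend on this section.

*Proof of Corollary 4.6.* Put $u:=1/\lambda_{\max}(\boldsymbol\Sigma^{-1})$ and $s_k:=4\beta\alpha_k\in(0,1]$, so that $2\tilde\rho\alpha_k=us_k/2$. Since $\|\boldsymbol z(\boldsymbol t)\|_2\le1$, we have $0<u\le\operatorname{Tr}\boldsymbol\Sigma\le1$. Therefore

$$q_k\le\frac{\alpha_k(1-us_k/2)}{S(1-u/2)}\le\frac{\alpha_k(2-s_k)}{S}=\frac{2\alpha_k(1-2\beta\alpha_k)}{S}.$$

The first inequality uses $s_j\le1$ in the denominator of $q_k$. The second follows from

$$(2-s_k)(1-u/2)-(1-us_k/2)=(1-u)(1-s_k)\ge0 .$$

So the left-hand side of (8) is again at least $S\sum_kq_k\delta_k$, and convexity finishes the proof as before. □

*Proof of the last claim in Remark 4.4.* We include this standard argument so that the explicit constant in Theorems A.9 and A.11 of Hikima et al. (2025) is covered as well. That constant is $\rho\max_{\boldsymbol t}\|\boldsymbol z(\boldsymbol t)\|_2=\rho$.

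Suppose each $\nabla f_j$ is $\rho$-Lipschitz. Put $\boldsymbol x_i^*:=(\boldsymbol P^*)^\top\boldsymbol z_i$ and

$$\psi_i(\boldsymbol x):=\varphi_i(\boldsymbol x)-\varphi_i(\boldsymbol x_i^*)-\langle\nabla\varphi_i(\boldsymbol x_i^*),\boldsymbol x-\boldsymbol x_i^*\rangle .$$

This function is nonnegative and has a $\rho$-Lipschitz gradient, so

$$0\le\psi_i\big(\boldsymbol x-\nabla\psi_i(\boldsymbol x)/\rho\big)\le\psi_i(\boldsymbol x)-\frac{\|\nabla\psi_i(\boldsymbol x)\|_2^2}{2\rho}.$$

In the notation of Section A, convexity of the squared norm and $\|\boldsymbol z_i\|_2\le1$ now give

$$\|\boldsymbol G-\boldsymbol H\|_{\mathsf F}^2=\Big\|\frac1m\sum_{i\in B}\boldsymbol z_i\nabla\psi_i(\boldsymbol P^\top\boldsymbol z_i)^\top\Big\|_{\mathsf F}^2\le\frac{2\rho}m\sum_{i\in B}\psi_i(\boldsymbol P^\top\boldsymbol z_i).$$

Since $\nabla\mathscr L(\boldsymbol P^*)=\boldsymbol O$, the right-hand side has expectation $2\rho\,\delta(\boldsymbol P)$. Thus Assumption 4.3 holds with $\tilde\rho=\rho$ for every batch size. □
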